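# The Minimax Rate of Conditional Quantile Estimation in Mixtures of Barron Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

A conditional quantile that lies in Barron's class can be estimated by single hidden layer networks at the rate known for regression. We ask what happens when Barron's condition is placed on the individual response curves instead: $Y=g_U(X)$, where $g_U$ is a random Barron function of $d$ variables, independent of $X$, and the curves may cross. The regression function stays in Barron's class, and its minimax mean square rate is $n^{-1/2-1/(2d+2)}$ up to logarithms. We prove that the corresponding rate for a conditional quantile is

$$n^{-\frac12-\frac1{\max(2d+2,\ d^2+1)}},$$

for i.i.d. and for geometrically β-mixing data. The two rates therefore agree only when $d\le2$, although the exponent for quantiles exceeds $1/2$ in every dimension. Single hidden layer networks do suffer from the dimension. With $m$ units their worst squared error is at least of order $m^{-2/(d-1)}$, even when all the curves are affine.

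**Keywords:** Conditional quantiles, Barron's class, random coefficients, neural networks, minimax rate, mixing processes.

**AMS Subject Classification:** 62G08, 62G20, 41A25.

## § 1. Introduction

Since Koenker and Bassett (1978), conditional quantiles have usually been estimated by minimizing the check loss. White (1992) proved consistency of this method over single hidden layer networks. Zhang (2004) assumed that the quantile function $\theta_0$ belongs to the class $\mathcal F$ of Barron (1993), and obtained the mean square rate $(\log n/n)^{1/2}$ together with versions for mixing processes. This is the rate found by Barron (1994) for regression. Chen and White (1999) gave improved rates for network estimators, and Madrid Padilla, Tansey and Chen (2020) and Shen et al. (2021) treated deep networks. In all these works the structural assumption is made on the target function itself.

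Such an assumption means different things for a mean and for a quantile. Suppose that each member $u$ of a population has a response curve $g_u\in\mathcal F$, and that we observe $Y=g_U(X)$ with $U$ unobserved and independent of $X$. The regression function is an average of the curves, so it lies in $\mathcal F$. If the curves are ordered, they are the quantile curves, and we are in the setting of Zhang (2004). If they cross, as may happen when two populations are pooled, a quantile passes from one curve to another. Is it still as easy to estimate as the mean, and can a single hidden layer still estimate it?

We answer both questions. Put

$$\gamma=\frac1{\max(2d+2,\ d^2+1)}.$$

The minimax rate for $\theta_0$ is $n^{-1/2-\gamma}$ up to logarithms (Theorems 4.1 and 4.2). For $d\ge3$ it is polynomially slower than the regression rate. Single hidden layer networks approximate $\theta_0$ no better than a general Lipschitz function, and for $d\ge4$ the estimator of Zhang (2004) can be inconsistent (Theorem 4.3). Our estimator splits the conditional distribution function into scales in $y$. The fine scales are more complex in $x$, but they are observed with less noise. The estimator is not claimed to be computationally efficient.

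We know of no earlier rate in this model except $n^{-2/(d+2)}$, which follows from the Lipschitz continuity of $\theta_0$. For affine curves, Beran and Hall (1992) and Hoderlein, Klemelä and Mammen (2010) estimate the law of the coefficients. Hoderlein and Mammen (2007) study what quantiles identify when curves cross. The regression rate over $\mathcal F$ is known: it follows from the entropy estimates of Ma, Siegel and Xu (2022) and the theory of Yang and Barron (1999); see also Ma and Yang (2026).

Several tools are borrowed. We use the complexity regularization of Barron (1991), and the separation of low and high frequencies found in DeVore and Temlyakov (1995). The mixed differences in Section 3 come from multilevel and multi-index Monte Carlo (Giles (2008), Haji-Ali, Nobile and Tempone (2016)). The grouping of frequencies by direction in Section 4 resembles that of Seeger, Sogge and Stein (1991). That radial functions are hard for one hidden layer is due to Konovalov, Leviatan and Maiorov (2008) and Eldan and Shamir (2016). The new point in Theorem 4.3 is that such functions arise as quantiles of affine curves.

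Section 2 describes the model and the estimator. Section 3 bounds the risk by indices of resolvability and estimates these indices. Section 4 contains the rates and the lower bounds.

## § 2. Notations and Assumptions

Let $D=[-1,1]^d$ and $I=[-b/2,b/2]$, and let clip denote the projection of $\mathbb R$ onto $I$. Let $Z_t=(X_t,Y_t)$ be strictly stationary. Write $\beta(k)$ for the total variation distance between the joint law of $(Z_s)_{s\le0}$, $(Z_s)_{s\ge k}$ and the product of their laws. We consider three cases, with the effective sample sizes $a_n$ used by Zhang (2004):

i) $Z_t$ is i.i.d., and $a_n=n$;

ii) condition-(a): $\beta(k)\le c_1e^{-c_2k}$, and $a_n=[c_2n/(4\log n)]$;

iii) condition-(b): $\beta(k)\le c_1k^{-\beta_0}$, and $a_n=[n^{\beta_0/(2+\beta_0)}/2]$.

Let $\mu$ be the law of $X_t$ and $F(y|x)$ the conditional distribution function of $Y_t$. For a fixed $\xi\in(0,1)$ define $\theta_0$ by $F(\theta_0(x)|x)=\xi$. The loss is

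$$r(g_1,g_2)=\int|g_1-g_2|^2\,d\mu .$$

A real function $g$ on $D$ has *Barron constant* at most $A$ if

$$g(x)=g(0)+\int(e^{i\langle\omega,x\rangle}-1)\,\tilde g(d\omega),\qquad\int|\omega|_1\,|\tilde g|(d\omega)\le A .$$

The class $\mathcal F$ consists of the functions with Barron constant at most $C_0$. Our hypotheses are as follows.

**H1:** $Y_t\in I$.

**H2:** $X_t\in D$.

**H3:** For every $x\in D$, $F(\cdot|x)$ has a density $f(\cdot|x)\le M_2$, and $f(y|x)\ge M_1$ for all $y\in I$ with $|y-\theta_0(x)|\le\Delta$.

**H4′:** There are a probability measure $\nu$ and functions $g_u\in\mathcal F$ with values in $I$, whose representations depend measurably on $u$, such that

$$F(y|x)=\nu\{u:\ g_u(x)\le y\}.$$

Here $C_0>0$, $0<M_1<1/b<M_2$ and $0<\Delta\le b$ are fixed. Let $\mathcal P$ be the set of laws of $Z_t$ satisfying these hypotheses. The design $\mu$ is arbitrary and unknown.

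Each $g_u$ is $C_0$-Lipschitz for $|\cdot|_\infty$, hence so is $\theta_0$. By H3,

$$\frac{M_1\Delta}b\le\frac{F(y|x)-\xi}{y-\theta_0(x)}\le M_2\qquad(y\in I,\ y\ne\theta_0(x)).\tag{1}$$

For a continuous $\phi:\mathbb R\to[-1,1]$ and a fixed $C_1$, let $G_m$ be the set of networks

$$\mathrm{clip}\Big(c_0+\sum_{k=1}^mc_k\phi(\langle a_k,x\rangle+b_k)\Big),\qquad|c_0|\le b/2,\quad\sum_{k=1}^m|c_k|\le C_1 .$$

The inner weights are unrestricted, so $G_m$ contains the class used by Zhang (2004).

The letters $c,C$ denote positive constants depending only on $d$, $\xi$ and the fixed constants above. We write $A\lesssim B$ for $A\le C(\log n)^CB$, and we always take $n$ large.

**The scales.** Split the sample into $k_n=\lceil\log^2n\rceil$ batches of size $N=[n/k_n]$. Let $J=[\log_2N]$ and $\delta_j=2^{-j}$ for $0\le j\le J$. With $S(z)=1/(1+e^z)$, put $K_0=S$ and $K_j(z)=S(z)-S(z/2)$ for $j\ge1$. Define

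$$\Phi_j(x,y)=\mathsf E\Big[K_j\Big(\frac{Y_t-y}{\delta_j}\Big)\,\Big|\,X_t=x\Big],\qquad\sigma_j=\min\{1,(1+2M_2)\delta_j\}.$$

We have $|K_j|\le1$ on $\mathbb R$ and $\sum_jK_j(v/\delta_j)=S(v/\delta_J)$. The bound $f\le M_2$ gives

$$\mathsf E\Big[\Big|K_j\Big(\frac{Y_t-y}{\delta_j}\Big)\Big|\,\Big|\,X_t=x\Big]\le\sigma_j,\qquad\Big|\sum_{j=0}^J\Phi_j(x,y)-F(y|x)\Big|\le\frac{4M_2}N.\tag{2}$$

**The estimator.** A *coded family* is a countable set of measurable functions $\psi$ with lengths $\ell(\psi)$ such that $\sum e^{-\ell(\psi)}\le1$. For each $j$ take a coded family $\mathcal C_j$ on $D\times I$. Let $[\psi]_j$ denote $\psi$ truncated to $[-\sigma_j,\sigma_j]$.

Start from $\theta^0=0$. Given $\theta^k$, let $\widehat\psi_j$ minimize over $\mathcal C_j$ the quantity

$$\frac1N\sum_{t\in\text{batch }k+1}\Big\{K_j\Big(\frac{Y_t-\theta^k(X_t)}{\delta_j}\Big)-[\psi]_j(X_t,\theta^k(X_t))\Big\}^2+\frac{32\sigma_j\ell(\psi)}N,$$

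and set

$$\theta^{k+1}(x)=\mathrm{clip}\Big(\theta^k(x)-\frac1{M_2}\Big\{\sum_{j=0}^J[\widehat\psi_j]_j(x,\theta^k(x))-\xi\Big\}\Big).\tag{3}$$

The estimator is $\widehat\theta_n=\theta^{k_n}$.

Only the values of $\Phi_j$ in the band

$$B_j=\{(x,y)\in D\times I:\ |y-\theta_0(x)|\le\delta_j\log^2n\}$$

will matter. We define the index of resolvability at scale $j$ by

$$R_j=\sup_\pi\inf_{\psi\in\mathcal C_j}\Big\{\int(\psi-\Phi_j)^2d\pi+\frac{\delta_j\ell(\psi)}N\Big\},\tag{4}$$

where $\pi$ runs over the probability measures on $B_j$. The factor $\delta_j$ in the penalty reflects the smaller noise at fine scales.

## § 3. Fundamental Theorems

The first two theorems reduce the risk to the indices (4), and the third estimates them. All three hold uniformly over $\mathcal P$.

**Theorem 3.1** If $Z_t$ is i.i.d., then

$$\mathsf E\,r(\widehat\theta_n,\theta_0)\le C\big(\log^2n\cdot\max_jR_j+N^{-2}\big).$$

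For dependent data, let $\widetilde\theta_n$ be the same estimator computed from the $a_n$ observations $Z_p,Z_{2p},\dots,Z_{a_np}$, where $p=[n/a_n]$.

**Theorem 3.2** Under condition-(a) or condition-(b), the risk of $\widetilde\theta_n$ exceeds by at most $C/a_n$ the risk of $\widehat\theta_{a_n}$ for i.i.d. data with the same marginal law.

**Theorem 3.3** There are coded families $\mathcal C_j$, not depending on the law in $\mathcal P$, for which

$$\max_jR_j\lesssim N^{-1/2-\gamma}.$$

The proofs use two lemmas. The first is Barron's resolvability bound with the noise level kept explicit.

**Lemma 3.1** Let $(X_t,V_t)$, $t\le N$, be i.i.d. with $|V_t|\le1$ and $\mathsf E(|V_t|\mid X_t)\le\sigma\le1$. Let $\Phi(x)=\mathsf E(V_t|X_t=x)$. Suppose $\widehat\psi$ minimizes $N^{-1}\sum(V_t-\psi(X_t))^2+32\sigma\ell(\psi)/N$ over a coded family of functions bounded by $\sigma$. Then

$$\mathsf E\,r(\widehat\psi,\Phi)\le2\inf_\psi\{r(\psi,\Phi)+32\sigma\ell(\psi)/N\}.$$

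**Proof** Let $U_\psi=(V-\psi)^2-(V-\Phi)^2=(\Phi-\psi)(2V-\psi-\Phi)$, and let $\overline U_\psi$ be its sample mean. Then

$$\mathsf EU_\psi=r(\psi,\Phi),\qquad|U_\psi|\le8\sigma,\qquad\mathsf EU_\psi^2\le16\sigma\,r(\psi,\Phi).$$

Put $\eta=1/(32\sigma)$. Since $e^s\le1+s+s^2$ for $|s|\le1$, we have $\mathsf Ee^{-\eta U_\psi}\le e^{-\eta r(\psi,\Phi)/2}$. Hence

$$\mathsf E\sum_\psi\exp\big\{N\eta\big(r(\psi,\Phi)/2-\overline U_\psi\big)-\ell(\psi)\big\}\le1 .$$

Keeping the term $\widehat\psi$ and applying Jensen's inequality gives

$$\tfrac12\mathsf E\,r(\widehat\psi,\Phi)\le\mathsf E\{\overline U_{\widehat\psi}+\ell(\widehat\psi)/(N\eta)\}.$$

The right side does not decrease when $\widehat\psi$ is replaced by a fixed $\psi$. #

**Lemma 3.2** Fix $A>0$ and $k\le d+1$. There is a finite set $\mathcal T$ of real polynomials in $k$ variables, with $\log|\mathcal T|\lesssim1$, that has the following property. Every function that is holomorphic and bounded by $A$ on $\{z\in\mathbb C^k:|z|_\infty<2\}$, and real at real points, is within $N^{-2}$ of a member of $\mathcal T$ on $[-1,1]^k$.

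**Proof** By Cauchy's estimate, the Taylor coefficients of total degree $i$ are bounded by $A2^{-i}$. Keep those with $i\le C\log N$ and round them to multiples of $N^{-3}$. #

**Proof of Theorem 3.1** Condition on the first $k$ batches and apply Lemma 3.1 at scale $j$, which is allowed by (2). Truncation does not increase the distance to $\Phi_j$. At a point $(x,\theta^k(x))$ outside $B_j$, every $\psi$ satisfies

$$\big|[\psi]_j-\Phi_j\big|\le2\sigma_j\le C|\theta^k(x)-\theta_0(x)|/\log^2n .$$

For the remaining $x$ use (4), taking for $\pi$ the normalized restriction to $B_j$ of the law of $(X_t,\theta^k(X_t))$, or any $\pi$ if this restriction vanishes. With $e_k^2=\mathsf E\,r(\theta^k,\theta_0)$ we obtain

$$\mathsf E\int\big([\widehat\psi_j]_j-\Phi_j\big)^2(x,\theta^k(x))\,d\mu(x)\le CR_j+Ce_k^2/\log^4n .$$

By (1), the map $y\mapsto y-(F(y|x)-\xi)/M_2$ multiplies the distance from $y\in I$ to $\theta_0(x)$ by at most $q=1-M_1\Delta/(bM_2)<1$. So (2), (3) and Minkowski's inequality give

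$$e_{k+1}\le qe_k+C(J+1)\Big(\max_jR_j^{1/2}+\frac{e_k}{\log^2n}\Big)+\frac CN .$$

For large $n$ the total coefficient of $e_k$ is at most $(1+q)/2$. Iterating $k_n$ times from $e_0\le b$ proves the theorem. #

**Proof of Theorem 3.2** By induction on the number of observations, the law of the subsample is within $a_n\beta(p)$ of the product law in total variation. The loss is at most $b^2$, and $a_n\beta(p)\le C/a_n$ under either condition. #

**Proof of Theorem 3.3** Fix $j$ and drop it from $\delta_j,K_j,\Phi_j,B_j$. Put

$$\rho=\delta^{2/(d+1)},\qquad\tau=\delta\min(1,N^{-\gamma}/\rho).$$

Then

$$1/N\le\tau\le\delta\le\rho\le1,\qquad\rho^{1-d}=(\rho/\delta)^2,\qquad\tau\rho/\delta\le N^{-\gamma}.\tag{5}$$

We shall construct a random function $\psi$, described by a binary prefix code that does not depend on the law, such that

$$\sup_{(x,y)\in B}\mathsf E(\psi(x,y)-\Phi(x,y))^2+\frac{\delta\,\mathsf E\ell(\psi)}N\lesssim N^{-1/2-\gamma}.\tag{6}$$

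This is enough. Let $\mathcal C_j$ consist of all functions having a code word, with $\ell$ the length of the shortest one. Kraft's inequality makes it a coded family, and the infimum in (4) is at most the corresponding expectation.

*Step 1: describing one curve.* Write $g=g_u$ as $g^{(0)}+g^{(1)}+g^{(2)}$, where

$$g^{(1)}(x)=\mathrm{Re}\int_{1/\rho<|\omega|_1\le1/\tau}e^{i\langle\omega,x\rangle}\tilde g(d\omega),\qquad g^{(2)}(x)=\mathrm{Re}\int_{|\omega|_1>1/\tau}e^{i\langle\omega,x\rangle}\tilde g(d\omega).$$

These two ranges have $|\tilde g|$-mass at most $C_0\rho$ and $C_0\tau$. The functions $g^{(0)}$ and $g^{(0)}+g^{(1)}$ have bounded frequencies, so they extend to entire functions. For $x\in D$ and $z\in\mathbb C^d$,

$$|g^{(0)}(x+z)-g^{(0)}(x)|\le e^2C_0|z|_\infty\qquad\text{if }|z|_\infty\le2\rho.\tag{7}$$

The same holds for $g^{(0)}+g^{(1)}$ if $|z|_\infty\le2\tau$.

Divide $D$ into $\lceil1/\rho\rceil^d$ equal cubes. By (7) and Lemma 3.2, $g^{(0)}$ is within $N^{-2}$ of a function $h_0$ that is a rescaled member of $\mathcal T$ on each cube.

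Let $\Omega$ consist of $0$ and of a uniform $N^{-2}$-net, chosen among them, of the functions $\cos(\langle\omega,x\rangle+\varphi)$ on $D$ with $|\omega|_1\le N^2$. We can take $\log|\Omega|\le C\log N$. Frequencies above $N^2$ have mass at most $C_0N^{-2}$. Therefore $g^{(1)}$ and $g^{(2)}$ are within $CN^{-2}$ of functions

$$h_1\in C_0\rho\,\mathrm{conv}\,\Omega,\qquad h_2\in C_0\tau\,\mathrm{conv}\,\Omega .$$

*Step 2: a curve matters on few cubes.* Call a cube *active* for $u$ if $|g_u-\theta_0|\le2\rho\log^2n$ somewhere on it. At the centre of an active cube, $|g_u-\theta_0|\le2\rho(\log^2n+C_0)$. Since $f\le M_2$, a given cube is active with $\nu$-probability $\lesssim\rho$. Thus

$$\text{the expected number of active cubes is }\lesssim\rho^{1-d}=(\rho/\delta)^2.\tag{8}$$

Let $\chi$ be the indicator of their union.

On the strip $|\mathrm{Im}\,z|\le1$ we have $|K(z)|\le2$, and also $|K(z)|\le2e^{-|\mathrm{Re}\,z|/2}$ if $j\ge1$. For $(x,y)\in D\times I$ put $W=\exp(-|g_u(x)-y|/(2\delta))$. Cauchy's estimate and $f\le M_2$ give

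$$\Big|K^{(i)}\Big(\frac{g_u(x)-y}\delta+s\Big)\Big|\le CWe^{|s|}\quad(i=0,1,2;\ s\in\mathbb R),\qquad\int W^2d\nu\le2M_2\delta.\tag{9}$$

For $j=0$ the first inequality holds because $W\ge e^{-b/2}$. If $(x,y)\in B$ and $\chi(x)=0$, then $|g_u(x)-y|\ge\delta\log^2n$, and so $W\le1/N$.

*Step 3: mixed differences.* Draw $u$ from $\nu$. Given $u$, draw two independent i.i.d. sequences, one in $C_0\rho\,\Omega$ with mean $h_1$ and one in $C_0\tau\,\Omega$ with mean $h_2$. For $k,l\ge0$, let $H_k$ be the average of the first $4^k\lceil(\rho/\delta)^2\rceil$ terms of the first sequence. Let $H'_l$ be the average of the first $4^l$ terms of the second, and let $H'_{-1}=0$. Define

$$V_{k,l}(x,y)=\chi(x)\,K\Big(\frac{h_0(x)+H_k(x)+H'_l(x)-y}\delta\Big)\qquad(k\ge0,\ l\ge-1),$$

and $V_{k,l}=0$ if $k=-1$ or $l=-2$. For $0\le k\le J$ and $-1\le l\le J$ put

$$U_{k,l}=V_{k,l}-V_{k-1,l}-V_{k,l-1}+V_{k-1,l-1}.$$

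Fix $u,x,y$, and let $s_k=(H_k-h_1)(x)/\delta$ and $s'_l=(H'_l-h_2)(x)/\delta$. By Hoeffding's inequality, their sub-Gaussian norms are at most $C2^{-k}$ and $C2^{-l}\tau/\delta$. This includes $l=-1$, since $|h_2|\le C_0\tau$. The argument of $K$ in $V_{k,l}$ equals

$$\frac{g_u(x)-y}\delta+s_k+s'_l+O(1/N),$$

where the last term does not depend on $k$ or $l$.

For $k\ge1$ and $l\ge0$, write $U_{k,l}$ as a double integral of $K''$. Then (9) gives

$$|U_{k,l}|\le CW\,|s_k-s_{k-1}|\,|s'_l-s'_{l-1}|\,e^{|s_k|+|s_{k-1}|+|s'_l|+|s'_{l-1}|}.$$

For $k=0$ no difference is taken in $k$, and the bound holds with $|s_k-s_{k-1}|$ replaced by $1$ and $|s_{k-1}|$ omitted. The same applies to the primed terms when $l=-1$. Apply Hölder's inequality given $u$, and then the second part of (9). We obtain

$$\mathsf EU_{k,l}(x,y)^2\le C4^{-k-l}\tau^2/\delta\qquad\text{if }l\ge0,\text{ or if }l=-1\text{ and }\tau=\delta.\tag{10}$$

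The sums telescope:

$$\sum_kU_{k,-1}=V_{J,-1},\qquad\sum_k\sum_{l\ge0}U_{k,l}=V_{J,J}-V_{J,-1}.$$

Since $2^{-J}\le2/N$, (9) and the last sentence of Step 2 show that on $B$

$$\mathsf EV_{J,J}=\Phi+O(1/N),\qquad\mathsf EV_{J,-1}=\Phi^\flat+O(1/N),\tag{11}$$

where

$$\Phi^\flat(x,y)=\int K\Big(\frac{g_u^{(0)}(x)+g_u^{(1)}(x)-y}\delta\Big)\,d\nu(u).$$

The function $U_{k,l}$ is determined by the active cubes, their polynomials, and at most $4^k\lceil(\rho/\delta)^2\rceil+4^l$ members of $\Omega$. We code every list by writing a 1 before each item and a 0 at the end. By (8), the expected length of the description of $U_{k,l}$ is

$$\lesssim4^{k+l}(\rho/\delta)^2.\tag{12}$$

*Step 4: sampling the population.* Let $m_{k,l}=4^{-k-l}\tau\sqrt N/\rho$. Independently for each pair $(k,l)$, add a Poisson number, with mean $m_{k,l}$, of independent copies of $U_{k,l}$, and divide the sum by $m_{k,l}$. Call the result $\overline U_{k,l}$. At each point it has mean $\mathsf EU_{k,l}$ and variance $\mathsf EU_{k,l}^2/m_{k,l}$, even when $m_{k,l}<1$. For the pairs covered by (10), it follows from (5) and (12) that

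$$\mathsf{Var}\,\overline U_{k,l}(x,y)+\frac{\delta\,\mathsf E\ell(\overline U_{k,l})}N\lesssim\frac{\tau\rho}{\delta\sqrt N}+\frac1N\lesssim N^{-1/2-\gamma}.\tag{13}$$

There are $O(\log^2n)$ pairs. If $\rho\le N^{-\gamma}$, then $\tau=\delta$ and all pairs are covered. In that case $\psi=\sum_k\sum_{l\ge-1}\overline U_{k,l}$ satisfies (6), by (11) and (13).

*Step 5: the coarse scales.* Now let $N^{-\gamma}<\rho\le1$. We sample only the terms with $l\ge0$ and describe $\Phi^\flat$ directly.

Apply (7) to $g^{(0)}+g^{(1)}$ and recall that $\tau\le\delta$. For a small $c$, it follows that $\Phi^\flat$ is holomorphic and bounded by 2 on the polydisc with radii $2c\tau$ in $x$ and $2c\delta$ in $y$ about any point of $D\times I$. Divide $D\times I$ into equal boxes with half-sides at most $c\tau$ and $c\delta$, and of these orders. Since $\theta_0$ is Lipschitz, $B$ meets $\lesssim\tau^{-d}$ boxes. List these boxes, each with a polynomial from Lemma 3.2. This describes, with length $\lesssim\tau^{-d}$, a function $\psi^\flat$ within $N^{-2}$ of $\Phi^\flat$ on $B$.

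Take $\psi=\psi^\flat+\sum_k\sum_{l\ge0}\overline U_{k,l}$. By (11) and (13), it remains only to bound

$$\frac{\delta\tau^{-d}}N=N^{\gamma d-1}\rho^{(d+1)/2-d(d-1)/2}.$$

This is monotone in $\rho$. Its values at $\rho=1$ and $\rho=N^{-\gamma}$ are

$$N^{\gamma d-1}\qquad\text{and}\qquad N^{\gamma(d^2-1)/2-1}.$$

The first is at most $N^{-1/2-\gamma}$ because $\gamma\le1/(2d+2)$, and so is the second because $\gamma\le1/(d^2+1)$. This proves (6). #

## § 4. Rates of Convergence

From now on the estimator uses the families of Theorem 3.3.

**Theorem 4.1** Uniformly over $\mathcal P$,

i) if $Z_t$ is i.i.d., then $\mathsf E\,r(\widehat\theta_n,\theta_0)\lesssim n^{-1/2-\gamma}$;

ii) under condition-(a), $\mathsf E\,r(\widetilde\theta_n,\theta_0)\lesssim n^{-1/2-\gamma}$;

iii) under condition-(b), $\mathsf E\,r(\widetilde\theta_n,\theta_0)\lesssim n^{-(1/2+\gamma)\beta_0/(2+\beta_0)}$.

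**Theorem 4.2** For i.i.d. data, every estimator $\theta_n^*$ satisfies

$$\sup_{\mathcal P}\mathsf E\,r(\theta^*_n,\theta_0)\ge c\,n^{-1/2-\gamma}/\log n,$$

even if $\mu$ is known to be uniform on $D$.

So the exponent in i) and ii) is exact. We do not claim that the exponent in iii) is optimal.

**Theorem 4.3** Let $d\ge2$ and let $\mu$ be uniform on $D$. For every $m$ there is a law in $\mathcal P$, with all $g_u$ affine and with constant regression function, such that

$$r(g,\theta_0)\ge c\,m^{-2/(d-1)}$$

for every $g=\sum_{k=1}^m\phi_k(\langle a_k,x\rangle)$ with continuous $\phi_k$, and for every $g\in G_m$. If $d\ge4$, one of these laws satisfies $\inf_m\inf_{g\in G_m}r(g,\theta_0)>0$.

For the lower bounds we need two standard lemmas.

**Lemma 4.1** Let $\lambda_1,\dots,\lambda_d\ge1$. Suppose that $h$ and its derivatives up to order $d+1$ are bounded by 1 on $\prod[-2\lambda_i,2\lambda_i]$. Then $h(\lambda_1x_1,\dots,\lambda_dx_d)$ has Barron constant at most $C\max_i\lambda_i\cdot(\lambda_1\cdots\lambda_d)^{1/2}$.

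**Proof** Multiply $h$ by a smooth cutoff, with bounded derivatives, that is supported in the given box and equals 1 on $\prod[-\lambda_i,\lambda_i]$. The product $h_*$ has Sobolev norm $\|h_*\|_{H^{d+1}}\le C(\lambda_1\cdots\lambda_d)^{1/2}$. By the Cauchy–Schwarz inequality, $\int|\omega|_1|\widehat h_*|\,d\omega\le C\|h_*\|_{H^{d+1}}$. The dilation multiplies this integral by at most $\max_i\lambda_i$. #

**Lemma 4.2** Let $M$ be large and let $\mathcal E$ contain at least half of $\{-1,1\}^M$. Consider laws indexed by $\varepsilon\in\mathcal E$, with a common design and with pairwise Kullback divergences at most $M/(64n)$. Suppose their quantiles satisfy $r(\theta_\varepsilon,\theta_{\varepsilon'})\ge A$ whenever $\varepsilon$ and $\varepsilon'$ differ in at least $M/4$ places. Then every estimator based on $n$ i.i.d. observations has risk at least $A/8$ under one of these laws.

**Proof** A Hamming ball of radius $M/4$ holds at most a fraction $e^{-M/8}$ of the cube. So $\mathcal E$ contains at least $e^{M/16}$ points at mutual distance at least $M/4$. By Fano's inequality (see Tsybakov (2009)), every test between them has average error probability at least $1-(M/64+\log2)/(M/16)\ge1/2$. Apply this to the test that picks the quantile nearest to the estimator. #

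We also fix some notation. Let $y_0=-b/2+\xi b$, and choose $b_0>0$ with $[y_0-4b_0,y_0+4b_0]\subset I$. Let $T:I\to[0,1]$ be smooth, equal to 1 for $|u-y_0|\le3b_0$, and zero near the ends of $I$. For small $|s|$, let $\Gamma(\cdot,s)$ be the distribution function of $u+T(u)s$ with $u$ uniform on $I$. Its density on $I$ is $(1+O(|s|))/b$, and

$$\Gamma(y,s)=\xi+(y-y_0-s)/b\qquad\text{for }|y-y_0|\le2b_0.\tag{14}$$

Below, $\kappa$ is a sufficiently small constant. All our examples have conditional densities close to $1/b$ on the whole of $I$, so they satisfy H3 even with $\Delta=b$.

**Proof of Theorem 4.1** Combine Theorems 3.1, 3.2 and 3.3, and note that $1/2+\gamma<1$. #

**Proof of Theorem 4.2** Let $\mu$ be uniform. For a large integer $P$, let $p$ range over $\{P+1,\dots,2P\}^d$, a set of $M=P^d$ points. For signs $\varepsilon=(\varepsilon_p)$ put

$$Q_\varepsilon(x)=\sum_p\varepsilon_p\cos\pi\langle p,x\rangle .$$

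Then $r(Q_\varepsilon,0)=M/2$, and $r(Q_\varepsilon,Q_{\varepsilon'})\ge M/2$ when the signs differ in at least $M/4$ places.

*Part 1: the exponent $1/2+1/(2d+2)$.* Take $\alpha=\kappa/(PM)$ and $g_u=u+T(u)\alpha Q_\varepsilon$, with $u$ uniform on $I$. These curves have Barron constant at most $2\pi d\kappa$, so the law is in $\mathcal P$. Its quantile is $\theta_\varepsilon=y_0+\alpha Q_\varepsilon$. The conditional density is $(1+O(\alpha|Q_\varepsilon(x)|))/b$, so the divergences are at most $C\alpha^2M$. With $P=\lceil n^{1/(2d+2)}\rceil$ we have $n\alpha^2\le\kappa^2$. Lemma 4.2 gives the lower bound

$$c\alpha^2M\ge c\,n^{-1/2-1/(2d+2)}.$$

This settles $d\le2$.

*Part 2: the exponent $1/2+1/(d^2+1)$, for $d\ge3$.* We obtain a larger amplitude by sharing the frequencies among populations with different slopes. Write $p=(p_1,p')$ and $x=(x_1,x')$, and put

$$\lambda=P^{2/(d+1)},\qquad L=\lceil P/\lambda\rceil^{d-1},\qquad\alpha=\frac\kappa{P\sqrt{ML\log P}} .$$

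Divide $[1/2,2]^{d-1}$ into $L$ equal cubes with centres $w_k$. Let $\Lambda_k$ be the set of $p$ for which $p'/p_1$ lies in the $k$th cube. For $p\in\Lambda_k$ we have $|p'-p_1w_k|_\infty\le2\lambda$, and hence $|\Lambda_k|\le CM/L$. For $(s,z)\in\mathbb R\times\mathbb R^{d-1}$ define

$$W_k(s,z)=\alpha L\sum_{p\in\Lambda_k}\varepsilon_p\cos\pi\Big(\frac{p_1s}P+\frac{\langle p'-p_1w_k,z\rangle}\lambda\Big).$$

The substitution $s=P(x_1+\langle w_k,x'\rangle)$, $z=\lambda x'$ turns the sum into the periodic function $\sum_{p\in\Lambda_k}\varepsilon_p\cos\pi\langle p,x\rangle$. Apply Hoeffding's inequality on a grid of mesh $P^{-d-2}$ in $D$, with a union bound over the grid and over $k$. For at least half of all sign vectors this gives

$$\max_k\|W_k\|_\infty\le C\alpha L\sqrt{(M/L)\log P}=C\kappa/P .$$

Let $\mathcal E$ be the set of these vectors. The frequencies of $W_k$ are at most $2\pi$ in each variable. By Bernstein's inequality for functions of exponential type,

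$$\text{all derivatives of }W_k\text{ of order }0,\dots,d+1\text{ are bounded by }C\kappa/P.\tag{15}$$

*The populations.* Let $\zeta$ be smooth and supported in $|y-y_0|\le b_0/2$, with $\zeta(y_0)=1$. For $k\le L$ and $v\in[v_0,2v_0]$, put $a=(1,w_k)/v$ and

$$F_{k,v}(y|x)=\Gamma(y,\langle a,x\rangle)+\frac{\zeta(y)}b\,W_k\big(Pv(\langle a,x\rangle-y+y_0),\ \lambda x'\big).$$

Fix $0<\eta\le1/8$ with $M_1\le(1-\eta)/b$ and $(1+\eta)/b\le M_2$. First choose the constant $v_0$ large, so that $|a|_1\le2d/v_0$ is small and at most $b_0/4$. Then choose $\kappa$ small. By (15), $F_{k,v}(\cdot|x)$ is a distribution function on $I$ with density between $(1-\eta)/b$ and $(1+\eta)/b$.

For $u\in I$ let $g_u(x)$ be its quantile of level $\xi+(u-y_0)/b$. With $u$ uniform, these curves represent $F_{k,v}$ as in H4′. We check that they lie in $\mathcal F$.

If $|u-y_0|>b_0$, the point $u+T(u)\langle a,x\rangle$ lies outside the support of $\zeta$. So it equals $g_u(x)$, and $g_u$ is affine.

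If $|u-y_0|\le b_0$, then (14) shows that

$$g_u(x)=u+\langle a,x\rangle+h(x_1,\lambda x')/P,$$

where $h=h(x_1,z)$ solves $h+\Psi(h,x_1,z)=0$ with

$$\Psi(h,x_1,z)=P\,\zeta\Big(u+\frac{x_1}v+\frac{\langle w_k,z\rangle}{v\lambda}+\frac hP\Big)\,W_k\big(Pv(y_0-u)-vh,\ z\big).$$

By (15), $\Psi$ and its derivatives up to order $d+1$ are bounded by $C\kappa$ on $\mathbb R^{d+1}$, uniformly in $P$. For small $\kappa$ the equation has a unique solution by contraction. Implicit differentiation bounds $h$ and its derivatives up to order $d+1$ by $C\kappa$. By Lemma 4.1, $h(x_1,\lambda x')/P$ has Barron constant at most

$$C\kappa\lambda^{(d+1)/2}/P=C\kappa .$$

In both cases the affine part has Barron constant at most $|a|_1$ times a constant depending only on $d$, again by Lemma 4.1. Hence $g_u\in\mathcal F$.

*The mixture.* With probability $1/2$ use $F_{k,v}$, where $k$ and $v$ are independent and uniform. With probability $1/2$ use $\Gamma(y,-\langle\bar a,x\rangle)$, where $\bar a$ is the mean of $a$. The resulting law is in $\mathcal P$, and its conditional distribution function is

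$$F_\varepsilon(y|x)=F_0(y|x)+\frac{\alpha\zeta(y)}{2b}\,\mathrm{Re}\sum_p\varepsilon_pe^{i\pi\langle p,x\rangle}\,\Xi(p_1(y-y_0)),\qquad\Xi(s)=\mathsf Ee^{-i\pi vs}.$$

Here $F_0$ does not depend on $\varepsilon$, and $F_0(y_0|x)=\xi$ by (14).

In particular $F_\varepsilon(y_0|x)=\xi+\alpha Q_\varepsilon(x)/(2b)$. The density bounds then give

$$|\theta_\varepsilon-y_0+\alpha Q_\varepsilon/2|\le\eta\alpha|Q_\varepsilon| .$$

When the signs differ in at least $M/4$ places, it follows that

$$r(\theta_\varepsilon,\theta_{\varepsilon'})^{1/2}\ge\Big(\frac12-2\eta\Big)\alpha\sqrt{M/2}\ge\frac\alpha4\sqrt{M/2}.\tag{16}$$

Next, $|\Xi|\le1$, and $\Xi'\in L^2(\mathbb R)$ by Plancherel's theorem. Bound the Kullback divergence by the $\chi^2$ divergence and use orthogonality in $x$. The divergences are then at most

$$C\alpha^2\sum_p\int\Big|\frac d{dy}\big\{\zeta(y)\,\Xi(p_1(y-y_0))\big\}\Big|^2dy\le C\alpha^2MP .$$

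The averaging over $v$ is what gives the factor $P$ here instead of $P^2$.

Since $L\asymp P^{(d-1)^2/(d+1)}$, we have

$$\alpha^2M\asymp\frac{P^{-(d^2+3)/(d+1)}}{\log P},\qquad\alpha^2P\asymp\frac{P^{-2(d^2+1)/(d+1)}}{\log P}.\tag{17}$$

Take $P=\lceil n^{(d+1)/(2d^2+2)}\rceil$, so that $n\alpha^2P\to0$. Lemma 4.2 and (16) give the lower bound

$$c\alpha^2M\ge c\,n^{-(d^2+3)/(2d^2+2)}/\log n=c\,n^{-1/2-1/(d^2+1)}/\log n.\qquad\#$$

**Proof of Theorem 4.3** Here $|x|$ is the Euclidean norm. Let $d_l=\binom{l+d-1}{d-1}$ be the dimension of the space of homogeneous polynomials of degree $l$. Let $l_0$ be the least $l\ge2$ with $d_l\ge2m$, so that $l_0\le Cm^{1/(d-1)}$. Define

$$h(s)=s+\frac{\kappa\sin(8\pi l_0s)}{8\pi l_0}\,1_{[0,1]}(s),\qquad\alpha=\frac{\kappa^3}{4d}.$$

*The law.* Let $A$ be the distribution function on $I$ with density $(1-\kappa(u-y_0))/b$ for $|u-y_0|\le3b_0$, and $1/b$ elsewhere. The first population has curves $u\pm\kappa T(u)x_i$, where $u$ has law $A$, the sign and the index $i$ are uniform, and all three are independent. For $|y-y_0|\le2b_0$ its conditional distribution function is $A(y)-2\alpha|x|^2/b$.

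The second population consists of constants with distribution function $2A_*-A$, where

$$A_*(y)=\xi+\frac\alpha b\,h^{-1}\Big(\frac{y-y_0}\alpha\Big),\qquad y\in I .$$

Both populations have density $(1+O(\kappa))/b$ on $I$ and constant mean. Their equal mixture is in $\mathcal P$. For $|y-y_0|\le2b_0$ it satisfies $F(y|x)=A_*(y)-\alpha|x|^2/b$. Therefore

$$\theta_0(x)=y_0+\alpha h(|x|^2).$$

*Ridge functions.* We give a direct proof of the bound for this radial function. Sums of squares are used in a similar way in lower bounds for quadrature; see Krieg and Vybíral (2023).

We may take the $a_k$ to be unit vectors. Let $\int_{\mathbb S}$ denote the mean over the unit sphere. For $l\ge l_0$, consider the homogeneous polynomials of degree $l$ that vanish at $a_1,\dots,a_m$. Let $q$ be the sum of the squares of a basis of this space that is orthonormal on the sphere. For the space of all homogeneous polynomials of degree $l$, the corresponding sum equals $d_l$ on the sphere, by rotation invariance. So $0\le q\le d_l$ there, and $\int_{\mathbb S}q\ge d_l-m\ge d_l/2$. Hence

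$$\Big(\int_{\mathbb S}q\Big)^2\ge\frac12\int_{\mathbb S}q^2 .$$

Put

$$\chi_l=q(\partial)(1-|x|^2)_+^{2l}\quad(l\ge l_0),\qquad p_l=(\nabla^2)^l(1-|x|^2)_+^{2l}\quad(l\ge1).$$

On the unit ball these are nonzero polynomials of degree at most $2l$. Integration by parts shows that they are orthogonal there to all polynomials of degree less than $2l$. So the $\chi_l$ are mutually orthogonal, and the $p_l$, with $p_0=1$, form an orthogonal basis of the radial functions. Since $q(a_k)=0$, the operator $q(\partial)$ annihilates polynomials in $\langle a_k,x\rangle$. By Weierstrass' theorem, $\chi_l$ is orthogonal to $g=\sum\phi_k(\langle a_k,x\rangle)$.

Plancherel's theorem in polar coordinates gives, in $L^2$ of the ball,

$$\|\chi_l\|^2=\|p_l\|^2\int_{\mathbb S}q^2,\qquad\langle\chi_l,\theta_0\rangle=\langle p_l,\theta_0\rangle\int_{\mathbb S}q .$$

By Bessel's inequality,

$$\|\theta_0-g\|^2\ge\sum_{l\ge l_0}\frac{\langle\chi_l,\theta_0\rangle^2}{\|\chi_l\|^2}\ge\frac12\sum_{l\ge l_0}\frac{\langle p_l,\theta_0\rangle^2}{\|p_l\|^2}.$$

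The last sum is the squared distance from $\theta_0$ to the polynomials of degree less than $l_0$ in $s=|x|^2$. The term $y_0+\alpha s$ can be absorbed in the polynomial. The sine has $2l_0$ periods in $[1/2,1]$, and the polynomial does not change sign on at least $l_0$ of them. On half of each such period, the error is at least the absolute value of the sine term. The squared distance is therefore at least $c/l_0^2\ge c\,m^{-2/(d-1)}$.

*The classes $G_m$.* Let $g=\mathrm{clip}(\bar g)\in G_m$. We have $|\bar g|\le b/2+C_1$, and $\theta_0$ stays at distance at least $b_0$ from the ends of $I$. Hence $|\bar g-\theta_0|\le C|g-\theta_0|$, and the bound holds for $G_m$ as well.

Finally, let $\bar g$ have any number of units. By Maurey's lemma (Lemma 1 of Barron (1993)), it lies within $C_1m^{-1/2}$ in $L^2(\mu)$ of a network with $m$ units. For the law constructed for this $m$,

$$r(\bar g,\theta_0)^{1/2}\ge c\,m^{-1/(d-1)}-C_1m^{-1/2}.$$

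If $d\ge4$, the right side is positive for a fixed large $m$. #

**Remark 1** The regression rate can be recovered from the same arguments. Under H4′ the regression function lies in $\mathcal F$. Describe its frequencies below $1/\tau$ by Lemma 3.2, and the rest by an average of $m$ members of $C_0\tau\,\Omega$. Lemma 3.1, after rescaling $Y$, gives risk $\lesssim\tau^{-d}/n+\tau^2/m+m/n$. For $\tau=n^{-1/(2d+2)}$ and $m\asymp\tau\sqrt n$ this is of order $n^{-1/2-1/(2d+2)}$. The laws in Part 1 of the proof of Theorem 4.2 give the matching lower bound, since their regression functions are $(b^{-1}\int_IT)\,\alpha Q_\varepsilon$.

**Remark 2** For $d\ge4$, the usual bound "squared approximation error plus entropy divided by $n$", applied to $\theta_0$ itself, cannot give Theorem 4.1 for any sieve. By (16) and (17), the model contains $e^{P^d/16}$ quantile functions at mutual squared distance at least $cP^{-(d^2+3)/(d+1)}/\log P$. Since $d>(d^2+3)/(d+1)$, the $\epsilon$-entropy of the set of quantile functions exceeds $\epsilon^{-2-c}$ for small $\epsilon$. Such a bound is therefore polynomially slower than $n^{-1/2}$. The factor $\delta_j$ in (4) is what removes this obstacle.
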